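# A short proof of posterior sampling for the sparse two-community block model at large signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the sparse stochastic block model with two communities, independent uniform labels, and fixed known parameters $a>b>0$. A recent manuscript [SBM26] proves that, for rational parameters with $(a-b)^2/[2(a+b)]$ above an absolute constant, the posterior can be sampled in worst-case polynomial time with vanishing expected total variation error. We give a short proof of that theorem, including its extension to computable real parameters. One algorithm covers all degrees and contrasts in this range. It draws the labels in random order and corrects the result by importance resampling. The pinning lemma shows that the conditional marginals satisfy the belief propagation equation with mean squared error $O(1/n)$. This equation is contractive near the planted labeling, and a multilevel recursion solves it in polynomial time. The proof uses no Markov chain, functional inequality, or graph decomposition.

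**Contents**

1. Introduction
2. The cavity equation
3. The region of contraction
4. A multilevel recursion
5. Resampling and real parameters

A. Finite precision

## 1 Introduction

In a block model of bounded average degree, the graph leaves a positive fraction of the community labels in doubt. The posterior distribution describes this doubt exactly. To sample it in total variation, an algorithm has to get the joint law of all these labels right, which asks for much more than a good estimate of each one.

Let $X_1,\dots,X_n$ be independent uniform signs, and fix known parameters $a>b>0$. Given $X$, each pair $uv$ is independently an edge of $G$, with probability $a/n$ if $X_u=X_v$ and $b/n$ otherwise. Put
$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=d\theta^2,\qquad p=\frac dn .$$
The adjacency matrix $A$ then satisfies $\mathbb P(A_{uv}=1\mid X)=p(1+\theta X_uX_v)$. We write $\mu_G$ for the law of $X$ given $G$.

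### 1.1 Main result

An algorithm is *graph-only* if it sees only $G$, the parameters, and independent fair bits. We denote its output law given $G$ by $\widehat\mu_G$. The following statement contains Theorem 1.1 of [SBM26].

**Theorem 1.1.** *There is an absolute constant $\kappa_0$ such that the following holds for all fixed $a>b>0$ with $\kappa>\kappa_0$.*

*(i) If $a,b$ are rational, there is a graph-only algorithm with*
$$\mathbb E\,\mathrm{TV}(\widehat\mu_G,\mu_G)=O(1/\log n).$$
*On every input graph and in every run, it uses at most $\mathrm{poly}(n)$ bit operations and random bits.*

*(ii) Let $a,b$ be real, and let $T_c(k)$ be the bit cost of a certified evaluation of $c\in\{a,b\}$ to within $2^{-k}$. There are finite auxiliary rational data and a graph-only algorithm such that, for all sufficiently large $n$ and all dyadic $\epsilon\in(0,1)$,*
$$\mathbb E\,\mathrm{TV}(\widehat\mu_{G,\epsilon},\mu_G)\le O(1/\log n)+\epsilon .$$
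*A fixed preprocessing step, charged separately, makes finitely many coarse evaluations. The algorithm then evaluates each parameter once, with $k=1+\lceil\log_2(n/\epsilon)\rceil$. It always uses at most $T_a(k)+T_b(k)+\mathrm{poly}(n,\epsilon^{-1},k)$ bit operations and $\mathrm{poly}(n,\epsilon^{-1},k)$ random bits.*

The polynomials and implied constants depend on $a,b$. No condition is placed on $d$ or $\theta$ beyond $\kappa>\kappa_0$. The error is stated as $o(1)$ in [SBM26]. We have not tried to optimize its rate, the threshold, or the running time.

### 1.2 Related work

To our knowledge, the proof in [SBM26] is the only earlier one. It builds two samplers. For small $\theta$ it cools a tempered law, using a decomposition of the disagreement graph of two replicas and the estimates of [LMRW24]. For larger $\theta$ it runs component updates around a recovered core. We use none of its lemmas, although we pass to real parameters by the same elementary coupling.

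The closest work in method is Li's sampler for Gaussian $\mathbb Z_2$ synchronization [Li26]. It reveals signs in random order, orients an initial estimate by the revealed signs, approximates each conditional log-odds with mean squared error $O(1/n)$, and applies importance resampling. Our outer scheme is the same. The approximation in [Li26] rests on local convexity of the TAP free energy of a dense Gaussian matrix, and Sections 2–4 below provide a substitute for sparse graphs. A bounded relative entropy error is also corrected by reweighting in [DLSS26], and Lemma 5.1 is a version of the principle in [CD18]. Sequential sampling guided by belief propagation goes back to [MRS07]. For the antiferromagnetic Potts model, [HLM26] gives conditions under which it has relative entropy error $o(n)$.

The individual tools also have precedents. The pinning lemma is due to Montanari [Mon08] and Raghavendra and Tan [RT12]. It is used to derive cavity equations in [Mon08, CKPZ18] and is summed along a sampling order in [AGR24]. Belief propagation for the block model, with a mean field for the nonedges, comes from [DKMZ11]. Mossel, Neeman, and Sly [MNS16] prove contraction of the tree recursion at large $\kappa$, and obtain independence by running recovery on a graph with vertices removed. Recursions that delete the current vertex are familiar from Weitz [Wei06]. Our initial estimate follows the cut-norm method of Guédon and Vershynin [GV16]. The estimator (4.1) is an instance of multilevel Picard iteration [EHJK17, GJW19].

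### 1.3 Proof overview

**Revealing the labels.** We draw the labels one at a time in random order, using estimates of their conditional log-odds. If each estimate has mean squared error $O(1/n)$, the posterior has bounded expected relative entropy with respect to the resulting law. Importance resampling then gives vanishing total variation error.

**The cavity equation.** When a given vertex is reached, the number of labels already revealed is uniform on $\{0,\dots,n-1\}$. This is the randomization required by the pinning lemma, with $n$ in place of the usual large constant. The true marginals therefore satisfy the belief propagation equation with mean squared error $O(1/n)$. No decay of correlations has to be proved.

**Solving the equation.** For large $\kappa$, the equation contracts in mean square near the planted labeling. We iterate it $O(\log n)$ times from a rough estimate. The messages entering a vertex are computed with that vertex deleted. Given the labels, they are then independent of its edges, so cycles and high degrees need no special treatment.

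Each step needs two averages over all vertices. One is the field of the nonedges, and the other checks that the iterate is still in the region of contraction. Computing them exactly would make the recursion branch $n$ ways, at total cost $n^{\Theta(\log n)}$. We estimate them by multilevel sampling, which makes the cost polynomial.

### 1.4 Notation and external inputs

Set
$$J=\operatorname{artanh}\theta=\tfrac12\log(a/b),\qquad f(h)=\operatorname{artanh}(\theta\tanh h).$$
The function $f$ is odd and 1-Lipschitz, with values in $[-J,J]$. For $W\subseteq[n]$ and $y\in\mathbb R^W$, write
$$M_W=\sum_{u\in W}X_u,\qquad |y|_1=\frac1n\sum_{u\in W}|y_u|,\qquad |y|_2=\Big(\frac1n\sum_{u\in W}y_u^2\Big)^{1/2},$$
so that $|y|_1\le|y|_2$. A set $W$ is *large* if $|W|\ge0.9n$, and $W-v$ means $W\setminus\{v\}$. For a real random variable, $\|Z\|=(\mathbb EZ^2)^{1/2}$. For a matrix, $\|Q\|_{\infty\to1}$ is the maximum of $x^{\mathsf T}Qy$ over vectors with entries in $[-1,1]$. It is attained at sign vectors.

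The constants $C$ and $O(\cdot)$ depend only on $(a,b)$, and $n$ is assumed large in terms of $(a,b)$. This dependence always enters through upper bounds on $d$, $1/b$, and $1/\theta$. It is therefore uniform on compact parameter sets.

Apart from Bernstein's inequality [BLM13, Chapter 2] and other textbook facts, we use one external result.

**Lemma 1.2** (Alon–Naor [AN06])**.** *There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given a rational matrix $Q$, finds sign vectors $x,y$ with $x^{\mathsf T}Qy\ge c_0\|Q\|_{\infty\to1}$.*

Section 2 derives the cavity equation and its contraction. Section 3 places the initial estimate and the true marginals in the region of contraction. Section 4 solves the equation, and Section 5 proves the theorem.

## 2 The cavity equation

Order $[n]\cup\{*\}$ uniformly at random, independently of $(X,G)$. Let $P$ be the set of vertices that precede $*$, and call these vertices *pinned*. For each $W\subseteq[n]$, the size of $P\cap W$ is uniform on $\{0,\dots,|W|\}$. Given its size, $P\cap W$ is a uniform subset of $W$. The data visible in $W$ are
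$$D_W=\big(G[W],\ P\cap W,\ X_{P\cap W}\big).$$
For $u\in W$ and $v\notin W$, define the true marginals, messages, and fields by
$$m^W_u=\mathbb E[X_u\mid D_W],\qquad \ell^W_u=\operatorname{artanh}(\theta m^W_u),\qquad \tanh h^W_v=\mathbb E\big[X_v\mid D_W,(A_{vu})_{u\in W}\big].$$
Since $P$ is independent of $(X,G)$,
$$\ell^W_u=\begin{cases}JX_u,&u\in P,\\ f(h_u^{W-u}),&u\notin P.\end{cases}\tag{2.1}$$
The belief propagation field at $v$ produced by messages $y\in[-J,J]^W$ is
$$H_v(y)=\sum_{u\in W}\big(A_{vu}\,y_u-p\tanh y_u\big).$$

### 2.1 The error in the equation

The results of this subsection hold for all $a>b>0$.

**Lemma 2.1** (Pinning)**.** *For $T\subseteq W$ and $u\in W\setminus T$,*
$$\big\|\mathbb E[X_u\mid D_W,X_T]-m^W_u\big\|^2\le\frac{|T|}{|W|+1}.$$

*Proof.* By symmetry, $\alpha_k=\|\mathbb E[X_u\mid G[W],X_S]\|^2$ is the same for all $k$-sets $S\subseteq W-u$. Put $\alpha_k=1$ for $k\ge|W|$. This sequence is nondecreasing and lies in $[0,1]$.

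Condition on $P\cap W=S$, with $|S|=k$. If $u\in S$, the difference in the statement vanishes. Otherwise, by orthogonality of martingale increments, its mean square is $\alpha_{|S\cup T|}-\alpha_k\le\alpha_{k+|T|}-\alpha_k$. The sum of these bounds over $0\le k\le|W|$ telescopes to at most $|T|$. □

**Proposition 2.2.** *For large $W$ and $v\notin W$, we have $\|h^W_v-H_v(\ell^W)\|\le C/\sqrt n$.*

*Proof.* We omit the superscript $W$. Fix $S=\{u_1,\dots,u_r\}\subseteq W$, and for $\sigma=\pm1$ put
$$F_\sigma=\prod_{u\in S}(1+\sigma\theta X_u),\qquad R_\sigma=\prod_{u\in W\setminus S}\Big(1-\frac{\sigma p\theta X_u}{1-p}\Big),$$
$$\Lambda_\sigma=\mathbb E[F_\sigma R_\sigma\mid D_W],\qquad \Pi_\sigma=\prod_{u\in S}(1+\sigma\theta m_u).$$
Given $D_W$ and $X_v=\sigma$, the neighborhood of $v$ in $W$ equals $S$ with probability $p^r(1-p)^{|W|-r}\Lambda_\sigma$. When the neighborhood is $S$, we therefore have
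$$h_v=\frac12\log\frac{\Lambda_+}{\Lambda_-},\qquad \sum_{u\in W}A_{vu}\ell_u=\frac12\log\frac{\Pi_+}{\Pi_-}.$$

To compare $\Lambda_\sigma$ with $\Pi_\sigma$, expand
$$F_\sigma-\Pi_\sigma=\sum_{i=1}^r\sigma\theta\,(X_{u_i}-m_{u_i})\prod_{j<i}(1+\sigma\theta X_{u_j})\prod_{j>i}(1+\sigma\theta m_{u_j}).$$
The coefficient of $X_{u_i}-m_{u_i}$ is bounded by $2^r$ and is determined by $D_W$ and $X_T$, where $T=\{u_1,\dots,u_{i-1}\}$. Conditioning on these first and applying Lemma 2.1 gives
$$\big\|\mathbb E[F_\sigma\mid D_W]-\Pi_\sigma\big\|\le r2^r\sqrt{r/|W|}.$$
Next, $|\log R_\sigma|\le C(|M_W|+r+1)/n$, which is bounded. Since $\|M_W\|\le\sqrt n$, it follows that $\|R_\sigma-1\|\le C(r+1)/\sqrt n$. Together, these estimates give $\|\Lambda_\sigma-\Pi_\sigma\|\le C^{r+1}/\sqrt n$.

Both $\Lambda_\sigma$ and $\Pi_\sigma$ lie in $[C^{-r-1},C^{r+1}]$, so their logarithms satisfy a bound of the same form. Summing over $S$, and enlarging $C$, we obtain
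$$\Big\|h_v-\sum_{u\in W}A_{vu}\ell_u\Big\|^2\le\sum_{r\ge0}\binom nr p^r\,\frac{C^{r+1}}n\le\frac{Ce^{Cd}}n .$$
The remaining term of $H_v(\ell)$ is $p\sum_u\tanh\ell_u=p\theta\,\mathbb E[M_W\mid D_W]$, whose norm is at most $d/\sqrt n$. □

### 2.2 Contraction

Let $\mathbb E_v$ denote expectation over the edges between $v$ and $W$, with $X$ and all other variables held fixed. Near the planted labeling, the field at $v$ is usually so large that $f$ is almost flat there. The next lemma makes this quantitative, uniformly in $\theta$.

**Lemma 2.3.** *Let $W$ be large, let $v\notin W$, and fix $y,y'\in[-J,J]^W$.*

*(i) We have $\mathbb E_v\big(H_v(y)-H_v(y')\big)^2\le C|y-y'|_2^2$.*

*(ii) If $|M_W|\le n/100$ and both $|y-JX_W|_1$ and $|y'-JX_W|_1$ are at most $J/10$, then*
$$\mathbb E_v\big(f(H_v(y))-f(H_v(y'))\big)^2\le(6\kappa+18\kappa^2)\,e^{-\kappa/32}\,|y-y'|_2^2 .$$

*Proof.* Negating $X,y,y'$ if necessary, assume $X_v=1$. The edges at $v$ are independent, with probabilities $p_u=p(1+\theta X_u)$. Put $\Delta=y-y'$, and let $w$ be a point of the segment from $y'$ to $y$. The derivative of $H_v$ at $w$ in direction $\Delta$ is
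$$Z=\sum_{u\in W}\big(A_{vu}-p+p\tanh^2w_u\big)\Delta_u .$$
Under any product law $\widetilde{\mathbb E}$ whose edge probabilities are within $2p\theta$ of $p$, adding the variance and the squared mean gives
$$\widetilde{\mathbb E}Z^2\le3p\sum_u\Delta_u^2+\Big(3p\theta\sum_u|\Delta_u|\Big)^2\le(3d+9d\kappa)|\Delta|_2^2.\tag{2.2}$$
Integrating along the segment proves (i).

For (ii), it likewise suffices to bound $\mathbb E_v[f'(H)^2Z^2]$, where $H=H_v(w)$. By convexity, $|w-JX_W|_1\le J/10$. Put $\lambda=\theta/(8J)$, so that $\lambda\le1/8$ and $\lambda J\le1/8$. We have
$$\frac{f'(h)}\theta=\frac{1+\cosh2J}{\cosh2h+\cosh2J}\le\min\{1,\,4e^{2(J-h)}\},$$
and hence, for every real $h$,
$$f'(h)^2\le\theta^2\big(4e^{2(J-h)}\big)^{\lambda/2}\le2\theta^2e^{-\lambda h}.\tag{2.3}$$

The mean of $H$ is $p\sum_ug_u(w_u)$, where $g_u(t)=\theta X_ut+t-\tanh t$. On $[-J,J]$ we have $|g_u'|\le2\theta$. Moreover, $g_u(JX_u)=\theta J+(J-\theta)X_u$, and $J-\theta=\int_0^J\tanh^2t\,dt$ lies in $[0,\theta J]$. Thus
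$$\mathbb E_vH\ge d\theta J\,(0.9-0.01-0.2)\ge d\theta J/2 .$$
Using $e^{-t}-1+t\le t^2$ for $|t|\le1$, we get
$$\log\mathbb E_ve^{-\lambda H}\le-\lambda\,\mathbb E_vH+\sum_up_u\lambda^2w_u^2\le-\frac\kappa{16}+\frac\kappa{32}.\tag{2.4}$$

Finally, tilt the law of the edges by $e^{-\lambda H}$. They remain independent, and the probability of the edge $vu$ lies between $p_u$ and $p_ue^{-\lambda w_u}$. Since $|\lambda w_u|\le\theta/8$, it is within $2p\theta$ of $p$. So (2.2) applies to the tilted law, and (2.3) and (2.4) give
$$\mathbb E_v[f'(H)^2Z^2]\le2\theta^2\;\mathbb E_v[e^{-\lambda H}]\;\widetilde{\mathbb E}Z^2\le(6\kappa+18\kappa^2)e^{-\kappa/32}|\Delta|_2^2 .\qquad\square$$

## 3 The region of contraction

To use Lemma 2.3, we need a computable vector near $JX_W$, and we need the true messages to be near $JX_W$ as well. Both facts follow from one cut-norm estimate. From here until the proof of Theorem 1.1, the parameters are rational.

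**Lemma 3.1.** *Suppose $\kappa\ge1$ and $W$ is large. Let $A_W$ be the adjacency matrix of $G[W]$. With probability $1-O(1/n)$,*
$$|M_W|\le n/100,\qquad\big\|A_W-p\mathbf 1\mathbf 1^{\mathsf T}-p\theta X_WX_W^{\mathsf T}\big\|_{\infty\to1}\le7n\sqrt d.\tag{3.1}$$

*Proof.* The first bound follows from Chebyshev's inequality. For the second, condition on $X$ and fix sign vectors $x,y$. The off-diagonal part of the bilinear form is a sum, over unordered pairs, of independent centered terms bounded by 2. Its variance is at most $4dn$. Since $d\ge\kappa\ge1$, Bernstein's inequality shows that it exceeds $6n\sqrt d$ with probability at most $e^{-2n}$. There are at most $4^n$ pairs $x,y$, and the diagonal contributes at most $a\le n\sqrt d$. □

**Lemma 3.2.** *A labeling $z^W\in\{-1,1\}^W$ with the following property can be computed from $D_W$ in deterministic polynomial time. If $0<\rho\le1/20$, if $\kappa$ exceeds a constant depending only on $\rho$, and if $W$ is large, then with probability $1-O(1/n)$ it differs from $X_W$ at no more than $\rho n$ vertices.*

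*Proof.* Apply Lemma 1.2 to $Q=(A_W-p\mathbf 1\mathbf 1^{\mathsf T})/(p\theta)$ to obtain $x,y$. Let $z'=\operatorname{sgn}(Qy)$, with $\operatorname{sgn}0=1$. Set $z^W=z'$ if $z'$ agrees with $X$ on at least half of $P\cap W$, and $z^W=-z'$ otherwise.

Assume (3.1). Then $Q=X_WX_W^{\mathsf T}+\Xi$ with $\|\Xi\|_{\infty\to1}\le\varepsilon n^2$, where $\varepsilon=7/\sqrt\kappa$. For large $\kappa$,
$$n\,|\langle X_W,y\rangle|\ge x^{\mathsf T}Qy-\varepsilon n^2\ge c_0(0.81-\varepsilon)n^2-\varepsilon n^2\ge c_0n^2/2 .$$
Let $\sigma$ be the sign of $\langle X_W,y\rangle$, and let $I=\{u\in W:\sigma z'_u\ne X_u\}$. Each $u\in I$ has $|(\Xi y)_u|\ge c_0n/2$. Hence $|I|\le2\varepsilon n/c_0\le\rho n\le|W|/16$.

If $z^W\ne\sigma z'$, then at least half of $P\cap W$ lies in $I$. The pins are independent of $(X,G)$. Given $|P\cap W|=k$, this event therefore has probability at most $2^k16^{-k/2}=2^{-k}$. The average over $k$ is $O(1/n)$. □

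When $b$ is much smaller than $a$, a message is close to $JX_u$ only if the posterior is extremely confident at $u$. We prove this confidence by showing that many independent posterior samples make all their errors in one small set.

**Proposition 3.3.** *If $\kappa$ exceeds an absolute constant and $W$ is large, then with probability $1-O(1/n)$,*
$$|M_W|\le\frac n{100},\qquad|Jz^W-JX_W|_1\le\frac J{100},\qquad|\ell^W-JX_W|_1\le\frac J{100}.\tag{3.2}$$

*Proof.* Put $\delta=10^{-3}$ and $K=\lceil(e^{2J}-1)/(e^{\delta J}-1)\rceil$. There are absolute constants $J_0,K_0\ge1$ such that $(K+1)e^{-2J}<\delta/4$ when $J>J_0$, and $K\le K_0$ when $J\le J_0$. Apply Lemma 3.2 with $\rho=\delta/(2K_0)$. Together with Lemma 3.1, this gives the first two bounds.

Given $(D_W,X_W)$, draw $X^1,\dots,X^K$ independently from the conditional law of $X_W$ given $D_W$. Each pair $(D_W,X^i)$ has the law of $(D_W,X_W)$. The number of edges cut by $X_W$ is dominated by a binomial variable of mean at most $bn/4$. So, with probability $1-O(1/n)$, (3.1) holds and each of $X_W,X^1,\dots,X^K$ cuts at most $bn$ edges of $G[W]$ and is within Hamming distance $\rho n$ of $z^W$.

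Let $S_i$ be the set of vertices where at least one of $X^1,\dots,X^i$ differs from $X_W$. We claim that $|S_K|\le\delta n$ on this event. Each sample adds at most $2\rho n=\delta n/K_0$ vertices, which proves the claim if $J\le J_0$. If $J>J_0$ and the claim fails, then $\delta n<|S_i|\le2\delta n$ for some $i$. Every vertex of $S_i$ shares its label with at least $n/3$ vertices of $W\setminus S_i$. By (3.1), the number of edges from $S_i$ to $W\setminus S_i$ is at least
$$\delta an/3-7n\sqrt d\ \ge\ \delta an/4,$$
because $a/\sqrt d\ge\sqrt\kappa$ is large. Each such edge is cut by one of the $K+1$ labelings. Their number is therefore at most $(K+1)bn=(K+1)e^{-2J}an<\delta an/4$, a contradiction.

Now let $\beta_u=(1-X_um_u^W)/2$, the conditional probability that $X^1_u\ne X_u$. By the claim and Markov's inequality, $\mathbb P(|S_K|>\delta n\mid D_W,X_W)\le\delta$ with probability $1-O(1/n)$. In that case
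$$\sum_{u\in W}\big(1-(1-\beta_u)^K\big)=\mathbb E\big[|S_K|\mid D_W,X_W\big]\le2\delta n,$$
so at most $4\delta n$ vertices have $\beta_u>1/K$. At every other vertex,
$$|\ell_u^W-JX_u|=\frac12\log\frac{1-\beta_u+\beta_ue^{2J}}{1-\beta_u+\beta_ue^{-2J}}\le\log\big(1+\beta_u(e^{2J}-1)\big)\le\delta J .$$
The first inequality holds because the product of the numerator and denominator is at least 1. We conclude that $|\ell^W-JX_W|_1\le\delta J+4\delta\cdot2J<J/100$. □

Fix $\kappa_0$ so that every $\kappa>\kappa_0$ satisfies the hypothesis of Proposition 3.3 and
$$(6\kappa+18\kappa^2)e^{-\kappa/32}\le800^{-2}.\tag{3.3}$$

## 4 A multilevel recursion

We now iterate the cavity equation, starting from $Jz^W$. An average of the current iterate is written as a telescoping sum over the earlier iterates. Early increments are cheap and receive many samples, while late increments are small and need few.

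### 4.1 Construction

Let $L=\lfloor\frac12\log_2n\rfloor$, and let $B\ge4$ be an integer to be chosen in terms of $a,b$. The seed $\omega$ consists of lists $\omega_{ji}$ for $1\le i\le j\le L$. The list $\omega_{ji}$ has $B^{2(j-i+1)}$ entries. All entries are uniform in $[n]$, and are independent of each other and of $(X,G,P)$.

For $0\le j\le L$ and $|W|\ge0.9n+j$, we define messages $y^{j,W}\in[-J,J]^W$, and fields $\widehat h^{j,W}_v$ for $v\notin W$. Start with $y^{0,W}=Jz^W$. Suppose $y^i=y^{i,W}$ has been defined for $i\le j$. Given functions $\psi_u$ for $u\in W$, estimate $\frac1n\sum_{u\in W}\psi_u(y_u^j)$ by
$$\frac1n\sum_{u\in W}\psi_u(y^0_u)+\sum_{i=1}^jB^{-2(j-i+1)}\sum_{u\in\omega_{ji}}\big[\psi_u(y^i_u)-\psi_u(y_u^{i-1})\big].\tag{4.1}$$
List entries are counted with multiplicity, and those outside $W$ contribute zero. Let $\widehat c$ be this estimate for $\psi_u(t)=\tanh t$, and let $\widehat r$ be the estimate for $\psi_u(t)=|t-y_u^0|$. Define
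$$\widehat h^{j,W}_v=\begin{cases}\sum_{u\in W}A_{vu}\,y_u^j-d\,\widehat c,&\widehat r\le J/20,\\[2pt] H_v(y^0),&\widehat r>J/20.\end{cases}\tag{4.2}$$
Thus we return to the initial estimate when the iterate appears to have moved too far from it. Following (2.1), for $|W|\ge0.9n+j+1$ we set
$$y_u^{j+1,W}=\begin{cases}JX_u,&u\in P,\\ f(\widehat h_u^{j,W-u})\ \text{rounded},&u\notin P.\end{cases}\tag{4.3}$$
The rounding is done by a fixed deterministic routine, which returns an integer multiple of $J/n$ in $[-J,J]$ with error at most $J/n$.

By induction, $y^{j,W}$ is a function of $D_W$ and the lists whose first index is less than $j$.

### 4.2 Accuracy and cost

**Proposition 4.1.** *Suppose $\kappa>\kappa_0$ and $B$ exceeds a constant depending on $a,b$. For every vertex $v$, with $W=[n]-v$,*
$$\|\widehat h_v^{L,W}-h_v^W\|\le C/\sqrt n .$$

*Proof.* Let $e_j^2$ be the maximum of $\mathbb E|y^{j,W}-\ell^W|_2^2$ over all $W$ with $|W|\ge0.9n+j$. Fix such a set $W$ and a vertex $v\notin W$, and omit the superscript $W$.

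The total error of the two estimates at level $j$ is
$$\xi=\Big|\widehat c-\frac1n\sum_{u\in W}\tanh y^j_u\Big|+\Big|\widehat r-|y^j-y^0|_1\Big| .$$
The lists $\omega_{ji}$ are independent of $y^0,\dots,y^j$, and both choices of $\psi_u$ are 1-Lipschitz. Given these vectors, the $i$th term of (4.1) is therefore an unbiased estimate of the $i$th increment of the exact average. Its variance is at most $B^{-2(j-i+1)}|y^i-y^{i-1}|_2^2$. Hence
$$\|\xi\|\le2\sum_{i=1}^jB^{-(j-i+1)}(e_i+e_{i-1}).\tag{4.4}$$

Let $\widetilde y\in\{y^j,y^0\}$ be the vector used in (4.2), so that $|\widehat h^j_v-H_v(\widetilde y)|\le d\xi$. Let $\mathcal G$ be the event that (3.2) holds and $\xi\le J/100$. By Proposition 3.3 and Markov's inequality,
$$\mathbb P(\mathcal G^c)^{1/2}\le C(\|\xi\|+n^{-1/2}).$$
On $\mathcal G$ we have
$$|\widetilde y-JX_W|_1\le J/10,\qquad|\widetilde y-\ell|_2\le100\,|y^j-\ell|_2 .\tag{4.5}$$
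Indeed, if $\widehat r\le J/20$, then $\widetilde y=y^j$ and $|y^j-JX_W|_1\le(5+1+1)J/100$. If $\widehat r>J/20$, then $\widetilde y=Jz^W$ satisfies the first bound by (3.2). In this case $|y^j-\ell|_2\ge|y^j-\ell|_1\ge(5-1-1-1)J/100$, whereas $|\widetilde y-\ell|_2\le2J$.

The vectors $\widetilde y,\ell$ and the event $\mathcal G$ do not involve the edges at $v$. We may therefore apply Lemma 2.3(ii) on $\mathcal G$. With (3.3) and (4.5), it gives
$$\big\|f(H_v(\widetilde y))-f(H_v(\ell))\big\|\le e_j/8+2J\,\mathbb P(\mathcal G^c)^{1/2}.$$
Since $f$ is 1-Lipschitz, Proposition 2.2 now yields
$$\big\|f(\widehat h_v^j)-f(h_v)\big\|+J/n\le e_j/8+C_1\big(\|\xi\|+n^{-1/2}\big),\tag{4.6}$$
where $C_1$ depends on $a,b$ but not on $B$ or $j$. Comparing (2.1) with (4.3) shows that $e_{j+1}$ is at most the maximum of the left side over $W$ and $v$.

Take $B\ge\max\{4,96C_1\}$ and $C_2=\max\{2J,4C_1\}$. We show that $e_j\le C_22^{-j}$ for $j\le L$. This is clear for $j=0$. If it holds up to $j$, then (4.4) gives $\|\xi\|\le12C_22^{-j}/B$. Since $n^{-1/2}\le2^{-j}$, (4.6) gives
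$$e_{j+1}\le\Big(\frac18+\frac18+\frac14\Big)C_22^{-j}=C_22^{-j-1}.$$

At $j=L$, the quantities $e_L$, $\|\xi\|$, and $\mathbb P(\mathcal G^c)^{1/2}$ are thus all $O(n^{-1/2})$. By (4.5), $\mathbb E|\widetilde y-\ell|_2^2=O(1/n)$. Lemma 2.3(i) and Proposition 2.2 then give
$$\|\widehat h_v^L-h_v\|\le d\|\xi\|+\|H_v(\widetilde y)-H_v(\ell)\|+\|H_v(\ell)-h_v\|\le C/\sqrt n.\qquad\square$$

The algorithm computes only the messages that it needs. A *call of level $j$* evaluates one field $\widehat h_v^{j,W}$. It computes $z^W$, the entries $y_u^j$ at the neighbors of $v$ in $W$, and the entries $y_u^i,y_u^{i-1}$ at the vertices of $W$ listed in $\omega_{ji}$. An entry of level $i\ge1$ takes one call of level $i-1$. We make these calls even when $u$ is pinned or the result is unused, so the tree of calls depends only on $G$ and $\omega$.

**Lemma 4.2.** *Let $\Gamma\ge1+a+4B^2$. The tree generated by a call of level $j$ has expected size at most $\Gamma^j$.*

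*Proof.* We condition on $X$ and use induction. At level zero the tree has size one. The subtree of a possible child of a level-$j$ call depends only on $G[W]$ and the lists with first index less than $j$. It is therefore independent of the edges at $v$ and of the lists $\omega_{ji}$, which select the children. Each edge is present with probability at most $a/n$. The expected size is thus at most
$$1+a\Gamma^{j-1}+\sum_{i=1}^j2B^{2(j-i+1)}\Gamma^{i-1}\le(1+a+4B^2)\Gamma^{j-1}\le\Gamma^j.\qquad\square$$

## 5 Resampling and real parameters

It remains to turn the estimated fields into a sample. We write $\mathrm{KL}(\mu\,\|\,q)=\mathbb E_\mu\log(\mu/q)$.

**Lemma 5.1.** *Let $\mu,q$ be positive probability measures on a finite set, let $w=\mu/q$, and let $n\ge2$. Draw $s^1,\dots,s^n$ independently from $q$, and return $s^i$ with probability proportional to $w(s^i)$. The output law $\nu$ satisfies*
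$$\mathrm{TV}(\nu,\mu)\le\frac{\mathrm{KL}(\mu\,\|\,q)+\log2}{\log n}.$$

*Proof.* Since $\mathbb E_qw=1$, Jensen's inequality gives
$$\nu(s)=n\,q(s)\,\mathbb E\,\frac{w(s)}{w(s)+w(s^2)+\dots+w(s^n)}\ge\frac{n\,\mu(s)}{w(s)+n}.$$
Hence $\mathrm{TV}(\nu,\mu)\le\mathbb E_\mu[w/(w+n)]$. By concavity of the logarithm,
$$\frac{w}{w+n}\le\min\Big\{1,\frac wn\Big\}\le\frac{\log(1+w)}{\log(1+n)}.$$
Finally, $\mathbb E_\mu\log(1+w)=\mathrm{KL}(\mu\,\|\,q)+\mathbb E_\mu\log(1+1/w)$. The last term is at most $\log2$, because $\mathbb E_\mu[1/w]=1$. □

**Proposition 5.2.** *Let $\mathcal R$ be a compact rectangle contained in $\{a>b>0,\ \kappa>\kappa_0\}$. One graph-only algorithm has expected total variation error $O(1/\log n)$, uniformly over rational $(a,b)\in\mathcal R$. Its bit and random-bit costs are always bounded by one polynomial in $n$ and the bit length of $(a,b)$.*

*Proof.* Choose integers $B$ and $\Gamma$ that are valid throughout $\mathcal R$. Draw the seed $\omega$ and a uniform ordering $\pi$ of $[n]$.

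A *pass* visits the vertices in the order $\pi$. At $v$ it computes $\widehat h_v=\widehat h_v^{L,[n]-v}$, with the earlier vertices pinned to the signs already drawn. It then sets $s_v=\pm1$ with probabilities $(1\pm\tanh\widehat h_v)/2$. Let $q$ be the law of $s$ given $(G,\omega,\pi)$, and note that $q(s)$ is the product of the probabilities used. The algorithm makes $n$ independent passes with the same $\omega$ and $\pi$. It returns one of the results with probability proportional to $\mathbb P(G\mid X=s)/q(s)$, which is proportional to $\mu_G(s)/q(s)$.

Two signs with means $\tanh h$ and $\tanh h'$ have relative entropy
$$\log\cosh h'-\log\cosh h-(h'-h)\tanh h\le(h'-h)^2/2 .$$
For each $v$, the set of its predecessors in $\pi$ has the law of $P\cap([n]-v)$. In the chain rule for $\mathrm{KL}(\mu_G\,\|\,q)$, the earlier signs are distributed according to $\mu_G$, so we may take them to be the planted labels. Proposition 4.1 therefore gives
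$$\mathbb E\,\mathrm{KL}(\mu_G\,\|\,q)\le\frac12\sum_{v=1}^n\big\|\widehat h_v^{L,[n]-v}-h_v^{[n]-v}\big\|^2\le C .$$
Apply Lemma 5.1 given $(G,\omega,\pi)$. Averaging over $\omega$ and $\pi$, and using convexity of total variation, we obtain $\mathbb E\,\mathrm{TV}(\widehat\mu_G,\mu_G)\le C/\log n$.

The number of calls in a pass depends only on $(G,\omega)$, and its mean is at most $n\Gamma^L$ by Lemma 4.2. If it exceeds $n^2\Gamma^L$, stop and return the all-plus labeling. This adds at most $1/n$ to the expected error. Since $\Gamma^L\le n^{(\log_2\Gamma)/2}$, the number of calls is now polynomial on every input, as is the total length of the lists. Appendix A implements the algorithm with finitely many bits, at a further error of $1/n$. □

*Proof of Theorem 1.1.* Part (i) is a special case of Proposition 5.2.

For part (ii), finitely many coarse evaluations locate $(a,b)$ in the interior of a rational rectangle $\mathcal R$ as in that proposition. The auxiliary data are $\mathcal R$, $B$, and $\Gamma$. Evaluate $a$ and $b$ to within $2^{-k}$, and keep $k$ binary digits after the point. The resulting rationals $a',b'$ have $O(k)$ bits and are within $2^{1-k}\le\epsilon/n$ of $a,b$. For large $n$ they lie in $\mathcal R$, whatever the value of $\epsilon$. Run the algorithm of Proposition 5.2 with the parameters $(a',b')$. This has the stated cost.

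If $\widehat X$ is the output of a graph-only algorithm, its expected error equals the total variation distance between the laws of $(G,\widehat X)$ and $(G,X)$. Couple the models with parameters $(a,b)$ and $(a',b')$ by using the same labels and one uniform variable for each pair of vertices. The graphs differ with probability at most $\binom n2\epsilon/n^2\le\epsilon/2$. Each of the two laws therefore moves by at most $\epsilon/2$ when the model changes from $(a',b')$ to $(a,b)$. The error under $(a,b)$ is thus at most $O(1/\log n)+\epsilon$. □

## A Finite precision

Every message is stored exactly as $Ji/n$ for an integer $i$ with $|i|\le n$. Consequently $\widehat r/J$ is rational, and the test in (4.2) is an exact comparison. Each field $\widehat h$ has size $O(n)$. It is a sum of polynomially many rational multiples of $J$ and of numbers $\tanh(Ji/n)$.

The usual series for $\exp$ and $\log$ therefore evaluate $\widehat h$, $f(\widehat h)/J$, and $\tanh\widehat h$ to any inverse-polynomial accuracy in polynomial time. To round in (4.3), compute $f(\widehat h)/J$ to within $1/(2n)$ and take the nearest multiple of $1/n$ in $[-1,1]$. This error was included in (4.6). The logarithms of the resampling weights have polynomial size and can be evaluated in the same way, and hence so can the normalized weights.

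The algorithm makes at most $N=\mathrm{poly}(n)$ random choices: list entries, positions in the ordering, signs, and the final index. Each has at most $n$ outcomes, whose probabilities can be computed to any inverse-polynomial accuracy. So each can be made from $O(\log n)$ fair bits with total variation error at most $1/(nN)$, given any history. Coupling the choices one after another shows that the output law changes by at most $1/n$.
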